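\documentclass[aps,reprint,pra,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,dsfont,braket}
\usepackage[breaklinks]{hyperref}

\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathds{1}}
\newcommand{\dyad}[1]{|#1\rangle\!\langle #1|}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A short proof of the erasure-simulation conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Can coding turn many uses of a quantum erasure channel with erasure probability \(t\geq 1/2\) into one use of a channel that erases less often? M.~B.~Hastings conjectured that it cannot, even if an asymptotically vanishing error is allowed. The conjecture was recently proved by combining monogamy of entanglement with error-tolerant bounds on the Lov\'asz numbers of Kneser graphs. We give a short proof that needs neither. We show that for \(t\geq 1/2\) every simulated channel obeys a variant of the operator Schwarz inequality, and we read off the conjecture from one matrix element of this inequality.
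\end{abstract}

\maketitle

\noindent\textit{Introduction}. Operators on disjoint quantum systems commute, whereas operators on a single qubit need not. This is one way to see that two receivers cannot both recover the same quantum information~\cite{Wootters1982,Lindblad1999}. In this Letter, we use it to limit how often one receiver can recover quantum information after erasure.

The erasure channel with erasure probability \(t\) is
\begin{align}
\mathcal{E}_t(\rho):=(1-t)\rho+t\tr(\rho)\dyad{e},
\end{align}
where the flag \(\ket{e}\) is orthogonal to the input space. Let a channel \(\mathcal{A}\) encode a system of dimension \(K>1\) into \(n\) carriers, let each carrier pass through \(\mathcal{E}_t\), and let a channel \(\mathcal{D}\) decode the result. The net effect is the channel \(\mathcal{C}=\mathcal{D}\mathcal{E}_t^{\otimes n}\mathcal{A}\). If some sequence of such channels converges in diamond norm to the erasure channel \(\mathcal{E}_r\) with \(K\)-dimensional input, then \(\mathcal{E}_t\) is said to simulate \(\mathcal{E}_r\). All systems are finite-dimensional. The carrier dimensions are otherwise arbitrary and may grow with \(n\).

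Which values of \(r\) can be reached? Every \(r\geq t\) can, since the decoder is free to erase. For \(t<1/2\), error correction reaches \(r=0\)~\cite{Bennett1997}. Hastings~\cite{Hastings2014} conjectured that for \(t\geq 1/2\) no \(r<t\) can be reached, and he proved this when \(1/(1-t)\) is an integer.

Two independent proofs of this erasure-simulation conjecture appeared in July 2026. Alhejji, Lordi, Baraskar, Shlosberg, and Knill~\cite{Alhejji2026} use a monogamy-of-entanglement lemma to bound the probability that two disjoint carrier sets both report success. They insert these bounds into one semidefinite program for each set size, estimate its value from the spectrum of the Kneser graph~\cite{Lovasz1979}, and average over typical sizes. Ahmed and Smith~\cite{Ahmed2026} introduce fractional extendibility and show that it survives tensor products and local processing. They then combine a similar monogamy estimate with the Lov\'asz number of the Kneser graph, a continuity argument, and rational approximation of \(t\). A third route follows from later work of Castro-Landolt, Ahmed, and Smith~\cite{Castro2026}, who find the optimal asymptotic entanglement fidelity \(1-t+t/K\) for \(1/2\leq t<1\). It uses fractional extendibility, an approximate Lov\'asz number of the Kneser graph, and a matching code construction.

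Each of these arguments attaches nearly orthogonal vectors to disjoint sets and must then control the effect of their overlaps. We replace approximate orthogonality with an exact commutation identity, Eq.~\eqref{eq:swap} below, which holds for every decoder, however inaccurate. The identity yields an operator inequality for \(\mathcal{C}\) whenever \(t\geq 1/2\) (Proposition~\ref{prop:schwarz}). The inequality does not involve \(n\), so it passes to limits, and \(\mathcal{E}_r\) violates it if \(r<t\). This proves the conjecture for all \(t\in[1/2,1]\) and all \(K>1\) (Theorem~\ref{thm:main}). There is no reference system, monogamy estimate, Kneser spectrum, typicality argument, or rational approximation.

We borrow two tools and prove what we need of each. The first is the operator Schwarz inequality~\cite{Kadison1952,Choi1974}; for earlier uses of such inequalities in quantitative no-go theorems, see Ref.~\cite{Janssens2006}. The second is the tensor power of a \(2\times 2\) matrix, which Friedgut~\cite{Friedgut2008} used in his spectral proof of the biased Erd\H{o}s--Ko--Rado theorem. Our contribution is to join them through the commutation identity.

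\vspace{\baselineskip}
\noindent\textit{Basic properties of adjoint channels}. The adjoint \(\mathcal{N}^*\) of a channel \(\mathcal{N}\) is defined by \(\tr(\mathcal{N}^*(X)\rho)=\tr(X\mathcal{N}(\rho))\). If \(\mathcal{N}\) has Kraus operators \(N_i\), then \(\mathcal{N}^*(X)=V^\dagger(X\otimes\one)V\), where \(V:=\sum_i N_i\otimes\ket{i}\) is an isometry. Hence \(\mathcal{N}^*\) preserves adjoints and the operator order, and \(VV^\dagger\leq\one\) gives the Schwarz inequality
\begin{align}
\label{eq:ks}
\mathcal{N}^*(X)^\dagger\mathcal{N}^*(X)\leq\mathcal{N}^*(X^\dagger X).
\end{align}

Write \(p:=1-t\). The set of surviving carriers equals \(S\subseteq\{1,\ldots,n\}\) with probability \(\mu_S:=p^{|S|}t^{n-|S|}\). Thus
\begin{align}
\label{eq:expand}
\mathcal{C}=\sum_S\mu_S\,\mathcal{D}_S\mathcal{A},
\end{align}
where \(\mathcal{D}_S\) is the channel \(\rho\mapsto\mathcal{D}(\tr_{S^c}(\rho)\otimes\dyad{e}^{\otimes S^c})\). Because \(\mathcal{D}_S\) begins by discarding the carriers outside \(S\), each \(\mathcal{D}_S^*(X)\) is an operator on the carriers in \(S\) tensored with the identity on the rest.

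\vspace{\baselineskip}
\noindent\textit{A constraint on simulated channels}. When \(t\geq 1/2\), a fraction \(t\) of the right-hand side of Eq.~\eqref{eq:ks} can be written in the opposite order.

\begin{proposition}
\label{prop:schwarz}
Let \(1/2\leq t\leq 1\), and let \(\mathcal{C}=\mathcal{D}\mathcal{E}_t^{\otimes n}\mathcal{A}\) for channels \(\mathcal{A}\) and \(\mathcal{D}\). Every operator \(X\) on the output space of \(\mathcal{C}\) satisfies
\begin{align}
\label{eq:main}
\mathcal{C}^*(X)^\dagger\mathcal{C}^*(X)\leq\mathcal{C}^*\big((1-t)X^\dagger X+tXX^\dagger\big).
\end{align}
\end{proposition}

\begin{proof}
On an auxiliary qubit, define the unit vector \(\ket{\pi}:=\sqrt{t}\ket{0}+\sqrt{p}\ket{1}\) and the matrix
\begin{align}
w:=\frac{\dyad{\pi}-p\one}{t}
=\begin{pmatrix}1-p/t&\sqrt{p/t}\\ \sqrt{p/t}&0\end{pmatrix}.
\end{align}
Put \(W:=w^{\otimes n}\) and \(\Pi:=\dyad{\pi}^{\otimes n}\). The eigenvalues of \(w\) are \(1\), at \(\ket{\pi}\), and \(-p/t\). Since \(0\leq p/t\leq 1\), the eigenvalues \((-p/t)^k\) of \(W\) all lie in \([-p/t,1]\). In particular, \(p\one+tW\) is positive semidefinite, and it fixes \(\ket{\pi}^{\otimes n}\). Therefore
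\begin{align}
\label{eq:W}
\Pi\leq p\one+tW\quad\text{and}\quad W\leq\one.
\end{align}
Let \(\ket{S}\) be the computational basis vector with ones at the positions in \(S\), so that \(\ket{\pi}^{\otimes n}=\sum_S\sqrt{\mu_S}\ket{S}\). In this basis \(W\) is symmetric. Moreover, \(W_{ST}=0\) unless \(S\) and \(T\) are disjoint, because \(\bra{1}w\ket{1}=0\).

Set \(X_S:=\mathcal{D}_S^*(X)\) and \(\overline{X}:=\sum_S\mu_SX_S\), and form the two columns of operators
\begin{align*}
F:=\sum_S\sqrt{\mu_S}\ket{S}\otimes X_S,\quad
G:=\sum_S\sqrt{\mu_S}\ket{S}\otimes X_S^\dagger.
\end{align*}
We let \(W\) and \(\Pi\) act on the first factor. If \(W_{ST}\neq 0\), then \(X_S^\dagger\) and \(X_T\) act on disjoint carrier sets and so commute. Consequently,
\begin{align}
F^\dagger WF&=\sum_{S,T}\sqrt{\mu_S\mu_T}\,W_{ST}\,X_S^\dagger X_T\notag\\
&=\sum_{S,T}\sqrt{\mu_S\mu_T}\,W_{TS}\,X_TX_S^\dagger=G^\dagger WG.
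\label{eq:swap}
\end{align}
We now have
\begin{align}
\overline{X}^\dagger\overline{X}=F^\dagger\Pi F
&\leq pF^\dagger F+tF^\dagger WF\notag\\
&=pF^\dagger F+tG^\dagger WG\notag\\
&\leq\sum_S\mu_S\big(pX_S^\dagger X_S+tX_SX_S^\dagger\big)\notag\\
&\leq\sum_S\mu_S\,\mathcal{D}_S^*\big(pX^\dagger X+tXX^\dagger\big).
\label{eq:chain}
\end{align}
The first two inequalities come from Eq.~\eqref{eq:W}. The last is Eq.~\eqref{eq:ks} for \(\mathcal{D}_S\), applied to \(X\) and to \(X^\dagger\).

Apply \(\mathcal{A}^*\) to both ends of Eq.~\eqref{eq:chain}. By Eq.~\eqref{eq:expand}, the right end becomes the right-hand side of Eq.~\eqref{eq:main}, and \(\mathcal{A}^*(\overline{X})=\mathcal{C}^*(X)\). By Eq.~\eqref{eq:ks} for \(\mathcal{A}\), the left end becomes at least \(\mathcal{C}^*(X)^\dagger\mathcal{C}^*(X)\).
\end{proof}

\vspace{\baselineskip}
\noindent\textit{Proof of the erasure-simulation conjecture}. It remains to test Eq.~\eqref{eq:main} on one operator.

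\begin{theorem}
\label{thm:main}
Let \(1/2\leq t\leq 1\), \(0\leq r\leq 1\), and \(K>1\). If \(\mathcal{E}_t\) can simulate the erasure channel \(\mathcal{E}_r\) with \(K\)-dimensional input, then \(r\geq t\).
\end{theorem}

\begin{proof}
Both sides of Eq.~\eqref{eq:main} are continuous in \(\mathcal{C}\), so the inequality holds for the limit \(\mathcal{E}_r\). Choose orthonormal vectors \(\ket{a},\ket{b}\) in the input space and take \(X=\ket{b}\!\bra{a}\). Then \(X^\dagger X=\dyad{a}\) and \(XX^\dagger=\dyad{b}\). The map \(\mathcal{E}_r^*\) multiplies each of these three operators by \(1-r\). The expectation of Eq.~\eqref{eq:main} in \(\ket{a}\) therefore reads
\begin{align}
\label{eq:end}
(1-r)^2\leq(1-t)(1-r).
\end{align}
Either \(r=1\) or \(1-r\leq 1-t\), and in both cases \(r\geq t\).
\end{proof}

\vspace{\baselineskip}
\noindent\textit{Concluding remarks}. The hypothesis \(t\geq 1/2\) enters only through Eq.~\eqref{eq:W}. Up to a diagonal change of basis, \(W\) is Friedgut's matrix. The first inequality in Eq.~\eqref{eq:W} is the product-measure counterpart of the Hoffman-type bound on the Kneser adjacency matrix in Ref.~\cite{Alhejji2026}. There, the contribution of disjoint pairs is estimated by monogamy of entanglement. Here it is \(F^\dagger WF\), and Eq.~\eqref{eq:swap} trades it for the term with \(XX^\dagger\). For our choice of \(X\), that term measures only the probability that the input \(\ket{a}\) is decoded as \(\ket{b}\).

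The same choice of \(X\) gives an explicit lower bound on the simulation error (App.~\ref{app:error}). It also gives a short derivation of the constraints of Ref.~\cite{Alhejji2026} on perfect recovery probabilities (App.~\ref{app:lovasz}). Neither appendix is needed for Theorem~\ref{thm:main}.

Our proof uses the explicit form of \(\mathcal{E}_t^{\otimes n}\). For a given \(t\geq 1/2\), which other channels satisfy Eq.~\eqref{eq:main} together with all their tensor powers? We leave this question open.

\appendix

\section{Simulation error}
\label{app:error}

Ahmed and Smith~\cite[Thm.~11]{Ahmed2026} give an explicit lower bound on the simulation error. The next bound is not meant to improve on theirs. It shows that Eq.~\eqref{eq:main} is already quantitative.

\begin{proposition}
Let \(1/2\leq t\leq 1\), \(0\leq r<t\), and \(K>1\). For every \(n\), each channel \(\mathcal{C}=\mathcal{D}\mathcal{E}_t^{\otimes n}\mathcal{A}\) with the same input and output spaces as \(\mathcal{E}_r\) satisfies
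\begin{align}
\|\mathcal{C}-\mathcal{E}_r\|_\diamond\geq\tfrac{1}{3}(1-r)(t-r).
\end{align}
\end{proposition}

\begin{proof}
Let \(\delta:=\|\mathcal{C}-\mathcal{E}_r\|_\diamond\) and \(q:=1-r\). If \(\|Y\|\leq 1\), then \(\|\mathcal{C}^*(Y)-\mathcal{E}_r^*(Y)\|\leq\delta\), by duality of the trace and operator norms. With \(X=\ket{b}\!\bra{a}\), the number \(c:=|\bra{b}\mathcal{C}^*(X)\ket{a}|\) is thus at least \(q-\delta\). Hence \(c^2\geq 2qc-q^2\geq q^2-2\delta\). On the other hand, Eq.~\eqref{eq:main} gives
\begin{align*}
c^2&\leq\|\mathcal{C}^*(X)\ket{a}\|^2\\
&\leq\bra{a}\mathcal{C}^*\big(p\dyad{a}+t\dyad{b}\big)\ket{a}\leq pq+\delta.
\end{align*}
It follows that \(3\delta\geq q(q-p)=(1-r)(t-r)\).
\end{proof}

\section{Constraints on perfect recovery}
\label{app:lovasz}

For a family \(\mathcal{F}\) of carrier sets, let \(\vartheta(\mathcal{F})\) be the Lov\'asz number of the graph that joins disjoint members of \(\mathcal{F}\). By Ref.~\cite[Thm.~5]{Lovasz1979}, it is the maximum of \(\sum_{S\in\mathcal{F}}(d\cdot u_S)^2\) over real unit vectors \(d\) and \(u_S\) such that \(u_S\cdot u_T=0\) whenever \(S\neq T\) are disjoint. The following is Eq.~(7) of Ref.~\cite{Alhejji2026}. As in that paper, we exhibit suitable vectors, but we obtain their orthogonality from commutation rather than from the quantum error correction conditions.

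\begin{proposition}
Let \(\mathcal{A}\) encode a system of dimension \(K>1\). Suppose that for each \(S\in\mathcal{F}\) a completely positive, trace-nonincreasing map \(\mathcal{R}_S\) on the carriers in \(S\) satisfies \(\mathcal{R}_S\tr_{S^c}\mathcal{A}=q_S\,\mathrm{id}\). Then \(\sum_{S\in\mathcal{F}}q_S\leq\vartheta(\mathcal{F})\).
\end{proposition}

\begin{proof}
Write \(\mathcal{A}^*(Y)=U^\dagger(Y\otimes\one)U\) with \(U\) an isometry. Let \(X_S:=\mathcal{R}_S^*(\ket{b}\!\bra{a})\), extended by the identity to the other factors, and set \(\ket{v_S}:=X_SU\ket{a}\) and \(\ket{d}:=U\ket{b}\). Equation~\eqref{eq:ks} holds for \(\mathcal{R}_S\) too, since its proof needs only \(\|V\|\leq 1\). Together with the hypothesis, it gives
\begin{align}
\braket{d|v_S}=q_S,\quad\|v_S\|^2\leq q_S,\quad X_S^\dagger U\ket{a}=0.
\end{align}
For the last equality, note that the squared norm of this vector is at most \(q_S|\braket{a|b}|^2=0\). If \(S\) and \(T\) are disjoint, then
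\begin{align}
\braket{v_S|v_T}=\bra{a}U^\dagger X_TX_S^\dagger U\ket{a}=0.
\end{align}
Regard the Hilbert space as a real space, with the real part of its inner product. If \(q_S>0\), then \(v_S\neq 0\), and \(u_S:=v_S/\|v_S\|\) satisfies \((d\cdot u_S)^2\geq q_S\). For each \(S\) with \(q_S=0\), let \(u_S\) be a unit vector in a new orthogonal direction. These vectors are admissible in the maximization, and summing over \(\mathcal{F}\) proves the claim.
\end{proof}

\end{document}
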